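# Parametric Minimax Rates for Sparse Naive Bayes Classification with Piecewise Monotone Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine what it costs to classify without assuming a family of distributions for the features. Consider $n$ observations per class on $p$ features that are independent given the class. Suppose that at most $s$ features are informative and that each marginal likelihood ratio has at most $k$ monotone pieces. No smoothness, moment, or boundedness condition is imposed. We prove that the minimax excess risk has exact order $\min[1,\{s(k\log(es)+\log(ep))/n\}^{1/2}]$. For fixed $k$, fixed $a>0$, and $s\le p^{1-a}$, this is also the worst-case rate for Gaussian features with known variances. The rate holds although the likelihood ratios can be estimated only at a cube-root rate and the Bayes rules have infinite VC dimension. It is attained by a classifier that screens and transforms one feature at a time and has optimal dependence on the rate of cellwise outliers. Up to logarithmic factors, we also obtain the minimax rates under a margin condition and for any fixed number of classes.

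*Key words and phrases:* cellwise outliers, likelihood ratio, margin condition, minimax rate, product measure, shape constraint.

## 1. Introduction

A sum of a few marginal log-likelihood ratios is an attractive classifier. Each term records the evidence from one feature, and skewness and heavy tails are absorbed into the transformation. Liu and Huang (2026) build their classifiers RoLLR and S-RoLLR on this idea, fitting a two-piece Student $t$ (TPSC) distribution to each feature within each class. For fixed dimension, they prove consistency when that family is correct and bound the limiting excess risk when it is not. They leave growing dimension and multiple classes open, and they compare working families by simulation. Behind these questions lies a more basic one: how much accuracy must be given up if no working family is trusted?

One line of earlier work keeps a parametric form. It includes Gaussian discriminant analysis (Bickel and Levina, 2004; Fan and Fan, 2008; Cai and Zhang, 2019), sparse location shifts (Ingster et al., 2009), and sparse logistic regression. For the last, the minimax excess risk is $\{s\log(ep/s)/n\}^{1/2}$ (Abramovich and Grinshtein, 2019). Such results do not apply when the marginal likelihood ratios have unknown shapes.

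A second line estimates the transformations nonparametrically, through kernel density ratios (Fan et al., 2016) or sparse additive models (Abramovich, 2022). These analyses need smoothness, and their bounds inherit the error of estimating a function. For a monotone function that error is $n^{-1/3}$, which suggests that robustness has a polynomial cost.

In this paper, we show that under conditional independence and a bound on the number of monotone pieces, the worst-case excess risk has no such cost. We find its exact order in $n$, $p$, $s$, and $k$. The reason is that the classification error depends on each marginal only through integrals of piecewise monotone functions. These integrals can be estimated at the rate $n^{-1/2}$, and their errors accumulate over the features like $\sqrt s$.

Several ingredients have precedents. For auction problems, Cai and Daskalakis (2017) bound the error of a product of empirical marginals by a sum of $s$ coordinatewise errors. Guo et al. (2021) obtain the factor $\sqrt s$, up to logarithms, for problems that are monotone in a fixed order. We need unknown, non-monotone transformations, the exact logarithm, and a local bound for differences of decision regions. Our proofs use the Margulis–Russo differentiation formula and the classical influence and level-one arguments (see O'Donnell, 2014). Our fitting criterion is in the spirit of Yatracos (1985) and Davies and Kovac (2001), and Lemma 3 is related to bounds of Baraud (2016).

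Section 2 defines the model and the classifier, and Section 3 states the main results. Section 4 treats multiple classes, and Section 5 discusses limitations. All proofs are in Appendices A–D.

## 2. Methodology

### 2.1 A nonparametric feature model

We observe independent pairs $(\mathbf X_i,Y_i)$, $i\le 2n$, with $n$ feature vectors drawn from each of two laws $P_0,P_1$ on $\mathbb R^p$. A rule $g$ has risk $R(g)=\{P_0(g=1)+P_1(g=0)\}/2$ and excess risk $\mathcal E(g)=R(g)-R^*$, where $R^*$ is the Bayes risk. We write $\mu f=\int f\,d\mu$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

Let $P_{jy}$ be the law of feature $j$ in class $y$, and put
$$u_j=\frac{dP_{j1}}{d(P_{j0}+P_{j1})}.$$
The marginal log-likelihood ratio is $T_j=\log\{u_j/(1-u_j)\}$. Let $\mathcal F_k$ be the set of functions $f:\mathbb R\to[0,1]$ for which $\mathbb R$ can be partitioned into at most $k$ intervals, on each of which $f$ is monotone. This set is closed under composition with monotone maps on either side. The model $\mathcal P(p,s,k)$ consists of all pairs $(P_0,P_1)$ satisfying the following conditions.

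- **(A1)** The features are independent given the class.
- **(A2)** $P_{j0}\ne P_{j1}$ for at most $s$ indices $j$. For the other indices, the noise features, we take $u_j\equiv1/2$.
- **(A3)** Each $u_j$ has a version in $\mathcal F_k$.

Condition (A3) restricts only the ratio of the two laws. The features may be discrete or continuous, may lack moments, and may have different supports in the two classes. Monotone likelihood ratios have $k=1$, and any two Gaussian laws have $k\le2$.

Any two TPSC laws have $k\le12$. Indeed, their modes cut the line into at most three intervals, and on each of these $T_j'$ has a positive denominator and a numerator of degree at most three. Multiplying both densities by an arbitrary common function and renormalizing also preserves (A3).

### 2.2 The log-likelihood ratio transformation

For a probability measure $\mu$ and a signed measure $\nu$ on $\mathbb R$, an integer $m\ge1$, and $b\ge1$, define
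$$\|\nu\|_{\mu,m,b}=\sup_{f\in\mathcal F_m}\frac{|\nu f|}{\mathrm{sd}_\mu(f)+b^{-1/2}}. \tag{2.1}$$
Let $\hat P_{jy}$ be the empirical law of feature $j$ in class $y$, and let $\mathcal U_j=\{u\in\mathcal F_k:\sum_{i\le 2n}u(X_{ij})=n\}$. Each $u\in\mathcal U_j$ divides the pooled sample into two probability measures,
$$Q^u_{j1}=\frac1n\sum_{i\le2n}u(X_{ij})\delta_{X_{ij}},\qquad Q^u_{j0}=\frac1n\sum_{i\le2n}\{1-u(X_{ij})\}\delta_{X_{ij}}.$$
We measure its lack of fit by
$$\Gamma_j(u)=\max_{y\in\{0,1\}}\|Q^u_{jy}-\hat P_{jy}\|_{\hat P_{jy},m,b}. \tag{2.2}$$
Up to scaling, $\Gamma_j(1/2)$ is a regularized two-sample $t$ statistic, maximized over piecewise monotone transformations of feature $j$.

### 2.3 Classification based on transformed features

Select the $s$ features with the largest values of $\Gamma_j(1/2)$. For a selected feature, let $\hat u_j$ minimize $\Gamma_j$ over $\mathcal U_j$. For every other feature, set $\hat u_j\equiv1/2$. The classifier is
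$$\hat g(\mathbf x)=\mathbb 1\Big[\prod_j\hat u_j(x_j)>\prod_j\{1-\hat u_j(x_j)\}\Big]. \tag{2.3}$$
When the fitted ratios are finite, (2.3) thresholds a sum of at most $s$ fitted log-likelihood ratios. We call it the minimum-discrepancy log-likelihood ratio classifier, or MiLLR$(m,b)$.

Only the values of $u$ at the observations enter (2.2). These values range over a union of at most $(4n)^k$ polytopes, on which $\Gamma_j$ is convex and continuous. A minimizer therefore exists, and we extend it to $\mathbb R$ as a step function. The method solves $p$ separate univariate problems and never searches over subsets of features.

## 3. Theoretical Properties

The results below hold for all $n,k\ge1$ and $1\le s\le p$, unless stated otherwise. Define
$$\rho=\left[\frac{s\{k\log(es)+\log(ep)\}}{n}\right]^{1/2}.$$

### 3.1 Risk analysis under correct model specification

**Theorem 1.** *Under (A1)–(A3), MiLLR$(k,s)$ satisfies $E\,\mathcal E(\hat g)\le C\min(1,\rho)$. Conversely, every classifier $\tilde g$ satisfies*
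$$\sup_{\mathcal P(p,s,k)}E\,\mathcal E(\tilde g)\ge c\min(1,\rho).$$
*If $p\ge64s$, the supremum over the submodel of Gaussian features with unit variances is already at least $c\min[1,\{s\log(p/s)/n\}^{1/2}]$.*

Theorem 1 has three implications. First, for fixed $k$ and $a$ and for $s\le p^{1-a}$, knowing that the features are Gaussian improves the worst-case excess risk by at most a constant factor. Second, each monotone piece of an informative feature counts as $\log(es)$ parameters, and this logarithm cannot be removed. Third, no condition on a design matrix or on the minimum signal strength is needed.

The rate does not follow from VC theory. Already for $s=2$ and $k=1$, rules of the form (2.3) shatter the points $(i,-i)$, $i\le N$, for every $N$. To see this, take $T_1(i)=3i\pm1$ and $T_2(-i)=-3i$.

The parameters $s$ and $k$ need not be known.

**Corollary 1.** *For $n\ge2$, there is a single classifier with $E\,\mathcal E\le C\min(1,\rho)$ on every model $\mathcal P(p,s,k)$.*

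Faster rates are possible when few points lie near the decision boundary. Let $P_X=(P_0+P_1)/2$ and $\pi^*=dP_1/d(P_0+P_1)$. We use the margin condition of Tsybakov (2004), with $\alpha\ge0$.

- **(A4)** $P_X(|2\pi^*-1|\le t)\le C_0t^\alpha$ for all $t>0$.

**Theorem 2.** *Let $b=\max\{1,n/\log(enp)\}$. Under (A1)–(A4), MiLLR$(2,b)$ satisfies*
$$E\,\mathcal E(\hat g)\le C(\alpha,C_0)\left\{\frac{sk\log(enp)\log^2(en)}{n}\right\}^{(1+\alpha)/(2+\alpha)}.$$
*If $s\ge2$ and $C_0\ge5^\alpha$, every classifier has worst-case expected excess risk at least $c(\alpha)\min(1,sk/n)^{(1+\alpha)/(2+\alpha)}$ under (A1)–(A4).*

The classifier uses neither $\alpha$ nor $C_0$. For every margin exponent, the model behaves, up to logarithms, like a class of VC dimension $sk$.

### 3.2 Risk analysis under model misspecification

We now allow dependence and outliers. Let $\delta_{\rm dep}$ be the larger of the two total variation distances between $P_y$ and $\bigotimes_jP_{jy}$. In *cellwise contamination at rate $\gamma$*, each training entry $X_{ij}$ is marked with probability $\gamma$, independently of everything else. An adversary who sees all the data then replaces the marked entries. The test point is not contaminated.

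**Theorem 3.** *Under (A2), (A3), and cellwise contamination at rate $\gamma$, MiLLR$(k,s)$ satisfies*
$$E\,\mathcal E(\hat g)\le C(\rho+s\gamma)+2\delta_{\rm dep}.$$
*The minimax excess risk over $\mathcal P(p,s,k)$ under this contamination has exact order $\min(1,\rho+s\gamma)$.*

Next we keep (A1) and drop (A2) and (A3). Call a Borel set $U\subset[0,1]^s$ *increasing* if raising a coordinate never leaves it. Let $\mathcal A_{s,k}$ consist of the events
$$\{\mathbf x:(f_1(x_{j_1}),\ldots,f_s(x_{j_s}))\in U\},$$
where the indices are distinct, $f_1,\ldots,f_s\in\mathcal F_k$, and $U$ is increasing. This class is closed under complements.

**Theorem 4.** *Under (A1) alone, $\hat P_y^\otimes=\bigotimes_j\hat P_{jy}$ satisfies*
$$E\sup_{A\in\mathcal A_{s,k}}|\hat P^\otimes_y(A)-P_y(A)|\le C\rho .$$
*Hence, if $\hat A$ minimizes $\hat P_0^\otimes(A)+\hat P_1^\otimes(A^c)$ over $\mathcal A_{s,k}$, then $E\,R(\mathbb 1_{\hat A})\le\inf_{A\in\mathcal A_{s,k}}R(\mathbb 1_A)+C\rho$.*

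The infimum covers every S-RoLLR rule with at most $s$ nonzero coefficients, for every working family whose ratios have at most $k$ monotone pieces. One classifier therefore competes with the best such family, parameters, and weights, even when all the families are wrong. Unlike MiLLR, it requires a joint search.

## 4. Extension to Multiple Classes

Suppose that there are $K$ equally weighted classes with $n$ observations each. Read (A2) as saying that all but $s$ features have the same law in every class, and impose (A3) on every pair of classes.

Among all marginals $(Q_{jy})$ satisfying these two conditions, choose one that minimizes, to within $n^{-1/2}$,
$$\max_{j,y}\ \sup_{I}\big|Q_{jy}(I)^{1/2}-\hat P_{jy}(I)^{1/2}\big|, \tag{4.1}$$
where $I$ ranges over intervals. Let $\hat g$ be the Bayes rule of the fitted product laws, in the pairwise form given in Appendix C. The minimization again separates over features: one keeps the $s$ features that are farthest from having a common law.

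**Theorem 5.** *Under the $K$-class version of (A1)–(A3),*
$$E\,\mathcal E(\hat g)\le CK\{sk\log(enpK)/n\}^{1/2}\log(en).$$
*For fixed $K$, this rate, truncated at one, is minimax up to logarithmic factors.*

## 5. Discussion

For independent features with piecewise monotone likelihood ratios, classification is easier than estimating the ratios. A sparse, additive, outlier-resistant rule reaches the parametric worst-case rate without a working family.

The comparison with Gaussian features concerns the worst case over all class separations. At a fixed separation, Gaussian models allow the rate $s\log p/n$ (Cai and Zhang, 2019). Under the corresponding margin condition, $\alpha=1$, Theorem 2 shows that $(sk/n)^{2/3}$ is unavoidable in our larger model.

The logarithms in Theorems 2 and 5 may not be sharp. Dependence is handled only through $\delta_{\rm dep}$. We have not studied the methods numerically, and a fast algorithm for (2.2) when $k$ is large remains to be found.

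## Appendix A. Two inequalities for product measures

Let $\mu=\bigotimes_{j\le s}\mu_j$ and $\nu=\bigotimes_{j\le s}\nu_j$ be probability measures. For $\tau\in(0,1)$, put
$$\Delta_j=\nu_j-\mu_j,\qquad\lambda_j=\mu_j+\tau\Delta_j,\qquad\lambda=\bigotimes_j\lambda_j.$$
For a Borel set $B$, let $f_j^B(t)$ be its $\lambda$-probability when coordinate $j$ is fixed at $t$. Then
$$\frac{d}{d\tau}\lambda(B)=\sum_j\Delta_jf_j^B,\qquad \sum_j\mathrm{Var}_{\lambda_j}(f_j^B)\le\lambda(B)\{1-\lambda(B)\}. \tag{A.1}$$
The identity follows from multilinearity. The inequality is Bessel's, because the functions $f_j^B-\lambda(B)$ are projections of $\mathbb 1_B-\lambda(B)$ on orthogonal subspaces.

**Lemma 1.** *If $A\in\mathcal A_{s,k}$, then $|\nu(A)-\mu(A)|\le2\sqrt s\,\max_j\|\Delta_j\|_{\mu_j,k,s}$.*

*Proof.* Each $f_j^A$ is a nondecreasing function of a member of $\mathcal F_k$, so it belongs to $\mathcal F_k$. Since $\mathrm{Var}_{\lambda_j}\ge(1-\tau)\mathrm{Var}_{\mu_j}$, (A.1) and the Cauchy–Schwarz inequality give
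$$\sum_j\{\mathrm{sd}_{\mu_j}(f^A_j)+s^{-1/2}\}\le\frac{\sqrt s}{2\sqrt{1-\tau}}+\sqrt s .$$
Apply (2.1) to each term of the derivative in (A.1), and integrate over $\tau$. ∎

**Lemma 2.** *Let $0<\varepsilon\le1$, and suppose that $|\mu_j(I)^{1/2}-\nu_j(I)^{1/2}|\le\varepsilon$ for every $j\le s$ and every interval $I$. If $B=A_1\cap\cdots\cap A_q$ with $A_1,\dots,A_q\in\mathcal A_{s,k}$, then*
$$|\mu(B)^{1/2}-\nu(B)^{1/2}|\le Cq\,\varepsilon\sqrt{sk}\,\log(e/\varepsilon).$$

*Proof.* Fix $\tau$, and write $\beta=\lambda(B)$, $f_j=f_j^B$, and $f_j^z=f_j^{A_z}$. The hypothesis gives $|\Delta_j(I)|\le2\varepsilon\lambda_j(I)^{1/2}+\varepsilon^2$.

Compose all functions of coordinate $j$, including $d\Delta_j/d\lambda_j$, with the quantile function of $\lambda_j$. This makes $\lambda_j$ Lebesgue measure on $(0,1)$ and makes $\Delta_j$ absolutely continuous. A new interval corresponds to an old interval together with fractions of at most two atoms. Hence
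$$|\Delta_j(I)|\le6\varepsilon|I|^{1/2}+3\varepsilon^2. \tag{A.2}$$

*Step 1: cells.* Cut each axis into at most $qk$ pieces on which all the $f_j^z$ are monotone. Halve each piece, and keep halving its two outermost cells until they have length at most $\varepsilon^2$. Over all axes, the number of cells is at most $N=\lceil Cqsk\log(e/\varepsilon)\rceil$. We may assume that $N\varepsilon^2\le1$, since otherwise the conclusion is trivial.

For a cell $I$ on axis $j$, put
$$t_I=\max(|I|,1/N),\qquad V_I=\sum_{z\le q}\mathrm{osc}_I(f_j^z)\le q,$$
where osc denotes the supremum minus the infimum. The sections of $A_z$ at two values $t,t'$ of coordinate $j$ are nested. Therefore $|f_j(t)-f_j(t')|\le\sum_z|f_j^z(t)-f_j^z(t')|$, and $f_j$ has total variation at most $V_I$ on $I$.

If $I$ is not an outermost cell, the concentric interval $2I$ of twice its length lies in the same piece. Monotonicity then gives
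$$|I|\,\mathrm{osc}_I(f_j^z)^2\le8\int_{2I}\{f_j^z-\lambda(A_z)\}^2 .$$
The intervals $2I$ have bounded overlap, so (A.1) bounds the sum of $|I|V_I^2$ over these cells by $Cq^2$. Cells with $|I|\le1/N$, which include the outermost ones, contribute at most $q^2$ to $\sum_It_IV_I^2$. Thus
$$\sum_It_IV_I^2\le Cq^2,\qquad\text{and so}\qquad\sum_I t_I^{1/2}V_I\le Cq\sqrt N. \tag{A.3}$$

*Step 2: cell means.* Let $m_I$ be the mean of $f_j$ on $I$. Since $\Delta_j$ has total mass zero,
$$\sum_j\Delta_jf_j=\sum_I\Delta_j(I)(m_I-\beta)+\sum_I\int_I(f_j-m_I)\,d\Delta_j .$$
By (A.1), $\sum_I|I|(m_I-\beta)^2\le\beta$. By (A.2), the first sum is therefore at most $6\varepsilon\sqrt{N\beta}+3\varepsilon^2N$ in absolute value.

*Step 3: fluctuations within cells.* Put $a_I=\int_I|f_j-m_I|$. Let $E_r$ be the part of $I$ where $f_j-m_I>r$ if $r>0$, and where $f_j-m_I<r$ if $r<0$. None of these sets has full measure in $I$. By the coarea formula, $E_r$ is, up to a null set, a union of $n_r$ intervals, where $\int n_r\,dr\le V_I$. Also $\int|E_r|\,dr=a_I$. Hence (A.2) gives
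$$\Big|\int_I(f_j-m_I)\,d\Delta_j\Big|\le\int\{6\varepsilon(n_r|E_r|)^{1/2}+3\varepsilon^2n_r\}\,dr\le6\varepsilon(V_Ia_I)^{1/2}+3\varepsilon^2q .$$

Define $h_j$ on each cell $I$ of axis $j$ as $t_I^{-1/2}\,\mathrm{sign}(f_j-m_I)$ minus the mean of this function on $I$. Then $\int h_j=0$, $|h_j|\le2\sqrt N$, and $\sum_j\int h_j^2\le N$. Let $S=N^{-1/2}\sum_jh_j(X_j)$ with $\mathbf X\sim\lambda$.

The bound $e^x\le1+x+x^2$ for $|x|\le1$ gives $Ee^{S/2}\le e^{1/4}$. Jensen's inequality, applied conditionally on $B$, now yields
$$\sum_I t_I^{-1/2}a_I=\sqrt N\,E(S\mathbb 1_B)\le2\sqrt N\,\beta\log(e/\beta).$$
Combining this with (A.3) by the Cauchy–Schwarz inequality, we get
$$\sum_I(V_Ia_I)^{1/2}\le C\{qN\beta\log(e/\beta)\}^{1/2}.$$

*Step 4: integration.* Put $\eta=\varepsilon\{qN\log(e/\varepsilon)\}^{1/2}$. Since $\beta\log(e/\beta)\le2(\beta+\varepsilon^2)\log(e/\varepsilon)$, Steps 2 and 3 show that
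$$|d\beta/d\tau|\le C\eta(\beta+\eta^2)^{1/2}.$$
Thus $(\beta+\eta^2)^{1/2}$, and hence $\beta^{1/2}$, changes by at most $C\eta$ as $\tau$ runs from 0 to 1. ∎

## Appendix B. A univariate deviation bound

We use two standard results.

1. For a class of sets of VC dimension $v$, any $r$ points, and independent random signs $\epsilon_i$, we have $E\sup_B\{\sum_{i\le r}\epsilon_i\mathbb 1_B(x_i)\}^2\le Cvr$. This is the chaining bound for VC classes (van der Vaart and Wellner, 1996, Sections 2.2 and 2.6).
2. Let $\mu_n$ be the empirical measure of $n$ draws from $\mu$, and let $Z=\sup_h|(\mu_n-\mu)h|$ over a separable class with $|h|\le H$ and $\mu h^2\le\sigma^2$. Then $Z\le2EZ+C(\sigma\sqrt{t/n}+Ht/n)$ with probability at least $1-e^{-t}$ (Bousquet, 2002).

**Lemma 3.** *Let $\mu$ be any probability measure on $\mathbb R$, and put $d=m\log(eb)$. For every $t\ge0$, with probability at least $1-e^{-t}$,*
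$$\|\mu_n-\mu\|_{\mu,m,b}\le\psi(t):=C\left\{\sqrt{\frac{d+t}{n}}+\frac{\sqrt b\,(d+t)}{n}\right\}.$$

*Proof.* By the quantile transformation, we may take $\mu$ uniform on $(0,1)$. Write $G=\mu_n-\mu$.

If $a$ is a median of $f\in\mathcal F_m$, then $(f-a)_+$ and $(a-f)_+$ belong to $\mathcal F_m$, and $\mu(f-a)^2\le2\mathrm{Var}_\mu f$. It is therefore enough to bound $|Gg|/(\|g\|_2+b^{-1/2})$ over $g\in\mathcal F_m$.

The sets $E_r=\{g>r\}$, $0\le r<1$, are nested unions of at most $m$ intervals. Put $L=\lceil\log_2b\rceil$. For $0\le l<L$, let $a_l$ be the length of $\{r:2^{-l-1}<|E_r|\le2^{-l}\}$. Let $a_L$ be the length of $\{r:|E_r|\le2^{-L}\}$. Since $\|g\|_2^2=\iint|E_r\cap E_{r'}|\,dr\,dr'$,
$$\sum_{l\le L}2^{-l}a_l^2\le2\|g\|_2^2+1/b .$$

Divide $(0,1)$ into $m2^l$ equal cells. Let $S_l$ be the union of the cells that meet some $E_r$ with $|E_r|\le2^{-l}$. By nesting, a single such $E_r$ meets all of them. So $S_l$ has at most $3m$ cells, and $|S_l|\le3\cdot2^{-l}$.

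Moreover, $S_{l+1}\subset S_l$, so $S_{l+1}$ is chosen from at most $6m$ half-cells. As $g$ varies, there are consequently at most $2^{6m(L+1)}$ sequences $S=(S_0,\ldots,S_L)$.

Let $W_l$ be the supremum of $|G(B)|$ over unions $B\subset S_l$ of at most $m$ intervals, and put $Z_S=(\sum_l2^lW_l^2)^{1/2}$. Then
$$|Gg|\le\sum_la_lW_l\le(2\|g\|_2^2+1/b)^{1/2}Z_S .$$

Fix $S$. Symmetrization and result 1, applied to the observations in $S_l$, give $EW_l^2\le Cm|S_l|/n$. Hence $EZ_S\le C\sqrt{d/n}$.

Also, $Z_S$ is the supremum of $|Gh|$ over the functions $h=\sum_l\theta_l2^{l/2}\mathbb 1_{B_l}$, where $\sum_l\theta_l^2\le1$ and $B_l\subset S_l$ are as above. These functions satisfy $|h|\le2\sqrt b$ and
$$\mu h^2\le3\sum_{l,l'}|\theta_l\theta_{l'}|2^{-|l-l'|/2}\le18 .$$
Apply result 2 with $t+6m(L+1)\log2$ in place of $t$, and take a union bound over $S$. ∎

## Appendix C. Proofs of the upper bounds

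### C.1 Accuracy of the fitted marginals

In this subsection we assume only (A2) and (A3), and we allow contamination. For measures attached to $(j,y)$, abbreviate $\|\cdot\|_{P_{jy},2m,b}$ to $\|\cdot\|$. Let $\psi$ be the bound of Lemma 3 with $2m$ in place of $m$.

*A good candidate.* Let $P^\circ_{jy}$ be the empirical laws before contamination. Put the $2n$ clean observations in random order, and condition on their $j$th coordinates. The conditional law of the labels is proportional to
$$\prod_iu_j(X_{ij})^{y_i}\{1-u_j(X_{ij})\}^{1-y_i}\quad\text{on}\quad\Big\{\sum_iy_i=n\Big\}.$$
Let $w_i$ be the conditional probability that $Y_i=1$, so that $\sum_iw_i=n$.

Exchanging the labels of $i$ and $i'$ shows that $w_i-w_{i'}$ is a nonnegative multiple of $u_j(X_{ij})-u_j(X_{i'j})$. Hence $w_i=\bar u_j(X_{ij})$, where $\bar u_j$ is a nondecreasing function of $u_j$ and so belongs to $\mathcal F_k$. For a noise feature, $\bar u_j\equiv1/2$.

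The measures $\bar P_{jy}$ that $\bar u_j$ defines on the clean sample are the conditional expectations of the $P^\circ_{jy}$. Jensen's inequality and Lemma 3 give
$$E\{\|\bar P_{jy}-P_{jy}\|-\psi(t)\}_+\le E\{\|P^\circ_{jy}-P_{jy}\|-\psi(t)\}_+\le\int_t^\infty e^{-r}\psi'(r)\,dr\le e^{-t}\psi(t).$$
Let $\zeta_0$ be the largest of these $4p$ norms. Then
$$E\{\zeta_0-\psi(t)\}_+\le4pe^{-t}\psi(t). \tag{C.1}$$

*Contamination.* Let $M$ be the largest number of marked entries in a column. An exponential moment bound gives $EM\le4n\gamma+\log p$, and $M=0$ if $\gamma=0$.

The sum of $\bar u_j$ over the contaminated column differs from $n$ by at most $M$. Multiplying either $\bar u_j$ or $1-\bar u_j$ by a constant in $[0,1]$ therefore produces some $\tilde u_j\in\mathcal U_j$. For a noise feature, $\tilde u_j\equiv1/2$.

The signed measures $Q_{jy}^{\tilde u_j}-\bar P_{jy}$ and $\hat P_{jy}-P^\circ_{jy}$ have total variation norm at most $3M/n$. Consequently
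$$\|Q_{jy}^{\tilde u_j}-P_{jy}\|\le\zeta,\qquad\|\hat P_{jy}-P_{jy}\|\le\zeta,\qquad\text{where }\zeta=\zeta_0+3M\sqrt b/n. \tag{C.2}$$

*Empirical variances.* For $f\in\mathcal F_m$, the function $g=(f-\hat P_{jy}f)^2$ belongs to $\mathcal F_{2m}$. Put $x^2=P_{jy}g$ and $v^2=\hat P_{jy}g$. By (C.2), $x^2\le v^2+\zeta(x+b^{-1/2})$, so $x\le v+\zeta+(\zeta b^{-1/2})^{1/2}$. It follows that
$$\mathrm{sd}_{P_{jy}}(f)+b^{-1/2}\le2(1+\zeta\sqrt b)\{\mathrm{sd}_{\hat P_{jy}}(f)+b^{-1/2}\}.$$
Together with (C.2), this gives $\Gamma_j(\tilde u_j)\le\Gamma^*:=4\zeta(1+\zeta\sqrt b)$ for every $j$.

*Selection.* We claim that
$$\Gamma_j(\hat u_j)\le\Gamma^*\quad\text{for every }j\le p. \tag{C.3}$$
This is immediate for selected features and for noise features. If an informative feature $j$ is not selected, then some noise feature $j'$ is selected. In that case $\Gamma_j(1/2)\le\Gamma_{j'}(1/2)\le\Gamma^*$, which proves the claim.

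Put $Q_y=\bigotimes_jQ_{jy}^{\hat u_j}$. The rule (2.3) is a Bayes rule for $(Q_0,Q_1)$, and its region $\hat A=\{\hat g=1\}$ belongs to $\mathcal A_{s,k}$. The Bayes region $A^*=\{\prod_ju_j>\prod_j(1-u_j)\}$ of the laws $P_y^\otimes=\bigotimes_jP_{jy}$ also belongs to $\mathcal A_{s,k}$.

### C.2 Theorems 1, 3, and 4, and Corollary 1

Take $(m,b)=(k,s)$. We may assume that $\rho\le1$. Apply Lemma 1 first with $\mu=P_y^\otimes$ and $\nu=\hat P_y^\otimes$, and then with $\mu=\hat P_y^\otimes$ and $\nu=Q_y$. By (C.2) and (C.3),
$$\sup_{A\in\mathcal A_{s,k}}|P_y^\otimes(A)-Q_y(A)|\le2\sqrt s\,(\zeta+\Gamma^*).$$
Since $\hat g$ is optimal for $(Q_0,Q_1)$, its excess risk under $(P_0^\otimes,P_1^\otimes)$ is at most $4\sqrt s(\zeta+\Gamma^*)$. This is at most $36\sqrt s\,\zeta$ when $\sqrt s\,\zeta\le1$. Otherwise, the bound $36\sqrt s\,\zeta$ on the excess risk is trivial.

Taking $t=\log(4p)$ in (C.1) gives
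$$E(\sqrt s\,\zeta)\le C(\rho+\rho^2)+3s(4n\gamma+\log p)/n\le C(\rho+s\gamma).$$
Replacing $P_y^\otimes$ by $P_y$ changes every risk by at most $\delta_{\rm dep}$. This proves the upper bounds in Theorems 1 and 3.

Theorem 4 uses only the first application of Lemma 1 and the bound on $\|P^\circ_{jy}-P_{jy}\|$. Neither needs (A2) or (A3).

For Corollary 1, train on half of each class with $(s,k)=(\min(2^a,p),2^{a'})$, for all integers $a,a'\ge0$ with $2^a\le2p$ and $2^{a'}\le2n$. Choose the rule that minimizes its error on the other half plus $C\{(a+a'+1)/n\}^{1/2}$. Hoeffding's inequality and a union bound show that its expected risk exceeds that of any candidate by at most a constant multiple of that candidate's penalty. If $k\le n$, take the smallest candidate with $2^a\ge s$ and $2^{a'}\ge k$. Its penalty and its expected excess risk are both at most $C\rho$. If $k>n$, the claim is trivial. ∎

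### C.3 Theorem 2

We may assume that $b=n/\log(enp)$ exceeds a large constant, since otherwise the bound is trivial. Take $t=\log(4np)$ in (C.1). With probability at least $1-1/n$, both $\zeta$ and $\Gamma^*$ are at most $Cb^{-1/2}$.

Indicators of intervals belong to $\mathcal F_2$. Considering separately the cases $\mu(I)\ge1/b$ and $\mu(I)<1/b$ shows that
$$\|\nu-\mu\|_{\mu,2,b}\le Cb^{-1/2}\quad\Longrightarrow\quad\sup_I|\nu(I)^{1/2}-\mu(I)^{1/2}|\le C'b^{-1/2}. \tag{C.4}$$
By the triangle inequality, the marginals of $P_y$ and $Q_y$ satisfy the hypothesis of Lemma 2 with $\varepsilon=Cb^{-1/2}$.

Apply that lemma, with $q=2$ and at most $2s$ coordinates, to $B=A^*\setminus\hat A$ and to $B=\hat A\setminus A^*$. It gives
$$|P_y(B)-Q_y(B)|\le2\eta P_y(B)^{1/2}+\eta^2,\qquad\eta=C(sk/b)^{1/2}\log(en).$$
We may assume that $\eta\le1$. Now
$$2\mathcal E(\hat g)=(P_1-P_0)(A^*\setminus\hat A)-(P_1-P_0)(\hat A\setminus A^*),$$
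and the same expression with $Q_y$ in place of $P_y$ is nonpositive. Therefore
$$\mathcal E(\hat g)\le C\{\eta P_X(\hat A\triangle A^*)^{1/2}+\eta^2\}.$$

By (A4), $P_X(\hat A\triangle A^*)\le\mathcal E(\hat g)/r+C_0r^\alpha$ for every $r\in(0,1]$. Hence
$$\mathcal E(\hat g)\le C(\eta^2/r+\eta\,C_0^{1/2}r^{\alpha/2}).$$
Take $r=\eta^{2/(2+\alpha)}$. The exceptional event adds at most $1/n$ to the expectation. ∎

### C.4 Theorem 5

Put $b=n/\log(enpK)$, which we may assume to be large. By Lemma 3 and (C.4), the true marginals make (4.1) at most $Cb^{-1/2}$ with probability at least $1-1/n$. On this event, the fitted and true marginals satisfy the hypothesis of Lemma 2 with $\varepsilon=Cb^{-1/2}$.

For any member of the model and $y<z$, let $u_j^{yz}\in\mathcal F_k$ be the density of class $y$ relative to the sum of classes $y$ and $z$. Put
$$A_{yz}=\Big\{\prod_ju_j^{yz}>\prod_j(1-u_j^{yz})\Big\},\qquad A_{zy}=A_{yz}^c,\qquad A_y=\bigcap_{z\ne y}A_{yz}.$$
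The sets $A_y$ are disjoint. Almost everywhere, the largest index that maximizes the likelihood wins all its comparisons. So predicting $y$ on $A_y$, and anything elsewhere, is a Bayes rule.

By Lemma 2 with $q=K-1$, the fitted and true probabilities of each such region differ by at most $CK(sk/b)^{1/2}\log(en)$. Apply this to the regions of the fitted model and to those of the true model. The optimality of $\hat g$ for the fitted model then gives the upper bound.

For the lower bound, make $K-1$ of the classes identical. The excess risk is then $2/K$ times that of a binary problem with at most $Kn$ observations per class, and Theorem 1 applies. ∎

## Appendix D. Proofs of the lower bounds

We use the inequalities of Pinsker, Fano, and Assouad in their usual forms (Tsybakov, 2009, Chapter 2).

### D.1 The term $sk\log(es)$

Let feature $j\le s$ have density $1+v_j$ on $[0,1]$ in class 1 and $1-v_j$ in class 0. Let the other features be uniform. The functions $v_j$ will be determined by independent fair bits $\xi$. Put
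$$W(\mathbf x)=\prod_j\{1+v_j(x_j)\}-\prod_j\{1-v_j(x_j)\}.$$
The excess risk of a rule is half the integral of $|W|$ over the set where the rule disagrees with the sign of $W$.

Given the data, draw an independent copy $\xi'$ from the posterior, and define $v_j'$ and $W'$ from it. The pairs $(\xi,\text{data})$ and $(\xi',\text{data})$ have the same law. Thus, with $\mathbf X$ an independent uniform point, every classifier has average excess risk at least
$$\tfrac14E\big[\min\{|W(\mathbf X)|,|W'(\mathbf X)|\}\,\mathbb 1\{W(\mathbf X)W'(\mathbf X)<0\}\big]. \tag{D.1}$$

First suppose that $s\ge s_0$, a large absolute constant. For a small constant $c_0$, put
$$L=\lfloor\tfrac12\log_{16}s\rfloor,\qquad\delta=c_0\min\{(k/n)^{1/2},(sL)^{-1/2}\},\qquad\tau=\delta\sqrt{sL}\le c_0.$$

Divide $[0,1]$ into $k$ equal blocks. At the left of each block, place consecutive cells of lengths $16^{-l}/k$, in the order $l=L,\ldots,1$. Give each cell of each feature its own bit $\xi\in\{0,1\}$. Set $v_j=\delta4^l(2+\xi)$ on the left half of the cell and $v_j=\delta4^l(2-\xi)$ on its right half. On the rest of the block, let $v_j$ be the constant in $[-\delta,0]$ that makes its mean zero.

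Then $v_j$ is nonincreasing on each block, so (A3) holds. Moreover,
$$4L\delta^2\le\int v_j^2\le6L\delta^2,\qquad|v_j|\le3\tau s^{-1/4}\le1/2 .$$
Changing one bit changes the law of the data by at most $4n\delta^2/k\le4c_0^2$ in Kullback–Leibler divergence. By Pinsker's inequality, every estimator of a bit errs with probability at least $1/4$. In particular, each bit differs from its copy with probability at least $1/4$.

The posterior factorizes over the features. Hence the pairs $(V_j,V_j')=(v_j(X_j),v_j'(X_j))$ are independent, identically distributed, and centered. They satisfy $EV_jV_j'\ge0$ and $E(V_j-V_j')^2\ge L\delta^2/4$.

The vector $\tau^{-1}\sum_j(V_j,V_j')$ therefore has a covariance matrix with eigenvalues in $[1/8,12]$. The coordinates of its summands are bounded by $3s^{-1/4}$. By the Lindeberg central limit theorem and compactness of this set of matrices, there are absolute constants $s_0$ and $c_1>0$ such that, for $s\ge s_0$,
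$$P\Big(\sum_jV_j>2\tau,\ \sum_jV_j'<-2\tau\Big)\ge2c_1 .$$
Markov's inequality gives $P\{\sum_j(V_j^2+V_j'^2)>\tau\}\le12\tau$, which is at most $c_1$ when $c_0$ is small.

Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, with probability at least $c_1$ we have both $W\ge e^\tau-1\ge\tau$ and $W'\le-\tau$. Thus (D.1) is at least
$$c\tau\ge c\min[1,\{sk\log(es)/n\}^{1/2}].$$

If $s<s_0$, use a single informative feature. On the two halves of each block, let $v_1$ equal $(\delta,-\delta)$ or $(-\delta,\delta)$ according to a bit, where $\delta=c_0\min\{1,(k/n)^{1/2}\}$. Each bit again differs from its copy with probability at least $1/4$. So (D.1) is at least $\delta/8$, which has the required order.

### D.2 The Gaussian bound

Let $q=\lfloor p/s\rfloor\ge64$, and form $s$ disjoint groups of $q$ features. Consider vectors $\theta$ with one entry equal to $\tau/\sqrt s$ in each group and zeros elsewhere, where $\tau\le1$. A greedy packing gives at least $q^s/(2^sq^{s/2})\ge q^{s/3}$ such vectors with pairwise inner products in $[0,\tau^2/2]$.

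Let $P_1=N(\theta,I)$ and $P_0=N(-\theta,I)$. With $Z$ standard Gaussian,
$$\mathcal E_\theta(g)=e^{-\tau^2/2}E\big[\sinh|\theta^\top Z|\;\mathbb 1\{g(Z)\ne\mathbb 1(\theta^\top Z>0)\}\big].$$
For two vectors in the packing, the event $\{\theta^\top Z>\tau,\ \theta'^\top Z<-\tau\}$ has probability at least $c$. Hence $\mathcal E_\theta(g)+\mathcal E_{\theta'}(g)\ge c\tau$ for every rule $g$.

The Kullback–Leibler divergence between the two laws of the data is at most $2n\tau^2$. Fano's inequality with $\tau^2=\min(1,c_0s\log q/n)$ proves the Gaussian claim. Since $\log(ep)=\log(es)+\log(p/s)$, this bound and D.1 together prove the lower bound in Theorem 1. ∎

### D.3 The lower bound in Theorem 2

Let $t^{2+\alpha}=c(\alpha)\min(1,sk/n)$, with $c(\alpha)$ chosen so that $t$ is small. Put $w=c_0t^\alpha$ and $a=w/\{(s-1)k\}$.

Features $2,\ldots,s$ take values in $\{0,1,\ldots,k\}$. Each value $i\ge1$ has probability $2a$ in class 0 and $a\exp(t\xi_{ji})$ in class 1, where $\xi_{ji}=\pm1$. The log-likelihood ratio at the value 0 is $z+O(tak)$, where
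$$z=\log\{(1-ak)/(1-2ak)\}=O(ak).$$
Feature 1 is binary, with log-likelihood ratios $\pm\kappa$, where $\kappa=\log2-(s-2)z$. The remaining features are constant. Conditions (A1)–(A3) hold.

Call a point *critical* if feature 1 has ratio $+\kappa$ and exactly one of features $2,\ldots,s$ is nonzero. If feature $j$ equals $i$ at a critical point, the log-odds there are $t\xi_{ji}+O(tw)$. For small $c_0$, they have the sign of $\xi_{ji}$ and absolute value at least $t/2$. At all other points, the log-odds have absolute value at least $1/2$.

Thus $|2\pi^*-1|\ge t/5$ at the critical points, which have total probability at most $2w\le t^\alpha$. Elsewhere $|2\pi^*-1|\ge1/5$. So (A4) holds with $C_0=5^\alpha$.

Each bit determines the Bayes decision at its own critical point, and a wrong decision there costs at least $cat$. Changing a bit changes the law of the data by at most $Cnat^2\le1/2$ in Kullback–Leibler divergence. Assouad's lemma gives the lower bound $c(s-1)kat=cwt$, which is a constant multiple of $t^{1+\alpha}$. ∎

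### D.4 The lower bound in Theorem 3

The adversary may leave the data unchanged, so the term $\rho$ follows from Theorem 1.

For the other term, take $P_{jy}=(1-\gamma)\delta_0+\gamma\delta_{2y-1}$ for $j\le s$, and let the other features be constant. Replace each marked entry in these $s$ columns, in class $y$, by a draw from $(1-\gamma)\delta_{1-2y}+\gamma\delta_0$.

The contaminated laws are then the same in the two classes. Exchanging $P_0$ and $P_1$, and the replacement laws with them, leaves the law of the training data unchanged. The risks of any rule in the two problems sum to one, while both Bayes risks equal $(1-\gamma)^s/2$. One of the two expected excess risks is therefore at least
$$\{1-(1-\gamma)^s\}/2\ge c\min(1,s\gamma).\qquad∎$$
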